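# Durations of Spatially Aggregated Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

The duration of a spatio-temporal extreme event can be measured by applying a risk functional, such as the spatial maximum or median, and counting consecutive threshold exceedances. We ask whether this aggregation can make events shorter than they are at the individual sites. We work in the high-threshold limit, for stationary time series with Brown–Resnick tails. If the variogram is time-reversible, every monotone risk functional has a mean duration at least that of the least persistent site. This follows from a comparison theorem for runs of all lengths, whose hypothesis is also necessary if the comparison is to hold for all multiples of the variogram. Without reversibility, the maximum and the median behave differently. Every monotone log-convex functional, including the maximum, retains at least a fraction $\sqrt{2/\pi}$ of the smallest single-site mean duration, on any compact domain. The median of three sites can retain an arbitrarily small fraction. For finely sampled reversible models on a finite grid, with a common temporal variogram that is locally of power type, all order statistics have the same limiting ordinal patterns. Finally, among general regularly varying series with index one and tail-equivalent margins, weighted means are the only monotone functionals that never shorten events.

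## 1 Introduction

The damage caused by a heat wave or by heavy rainfall depends on how long it lasts. At one site, the duration of such an event is the length of a run of threshold exceedances. For a spatial field, one must first decide when the field counts as extreme, which is usually done through a risk functional (Dombry and Ribatet, 2015). Extending Oesting and Schnurr (2020), Oesting and Huser (2022) derived the limit distributions of the resulting run lengths and of the ordinal patterns within runs. For Red Sea surface temperatures, they found very similar results for the spatial maximum and the spatial median. Their theory, like the point process limits of Forster and Oesting (2026), describes the limit for given functionals. It leaves open how the duration depends on that choice.

Two lines of earlier work come close to this problem: (i) the study of aggregated extremes, and (ii) stochastic orders between extreme-value models.

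In the first line, Coles and Tawn (1996) and Ferreira et al. (2012) compared the tail of a spatial average with the tail at a single site. Engelke et al. (2019) obtained joint tails for general homogeneous functionals. They also gave explicit formulas for averages of Brown–Resnick processes on the Gumbel scale. These results quantify how aggregation changes the frequency of extremes, but they do not order durations.

In the second line, Corradini and Strokorb (2024) showed that Hüsler–Reiss distributions with ordered variograms are ordered in the supermodular sense. This controls maxima over space and time together, and likewise minima. A run of the spatial maximum, however, involves a minimum in time of a maximum in space. That function is neither supermodular nor submodular, and neither is a spatial median.

In this paper, we address the following questions:

- (Q1) Can spatial aggregation make extreme events shorter than they are at every site?
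- (Q2) If so, by how much?
- (Q3) When do the maximum and the median produce the same patterns?

For Brown–Resnick tails, the answer to (Q1) is negative for all monotone functionals whenever the variogram is time-reversible. In a model with advection it can be positive, and the answer to (Q2) then depends on the functional. The median can shorten events by an arbitrary factor. The maximum loses at most about one fifth of the mean duration, however many sites there are and however the events move. We do not know whether it can lose anything at all.

Our proofs use the Gaussian interpolation of Slepian (1962) and Kahane (1986). The comparison with an additive process is modeled on Gordon (1985), and the use of the trace of a product of Hessians goes back to Hu (1997). The main new step is a log-convexity property along the interpolation path, which applies where a comparison of Slepian type is unavailable.

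The setting is introduced in Section 2. Section 3 treats (Q1), Section 4 treats (Q2), and Section 5 treats (Q3) under fine sampling. In Section 6, we determine what remains true without Brown–Resnick tails, and we conclude in Section 7. All proofs are given in the Supplementary Material that follows the references.

## 2 Functional time series with Brown–Resnick tails

### 2.1 Risk functionals and durations

Let $S\subset\mathbb R^d$ be compact, possibly finite, and let $C_+(S)$ be the set of nonnegative continuous functions on $S$. Throughout, $\{X_t\}_{t\in\mathbb Z}$ is a stationary $C_+(S)$-valued time series that is regularly varying with index 1 (Dombry et al., 2018). Thus there are constants $u_n\to\infty$ and exponent measures $\mu_T$, for finite $T\subset\mathbb Z$, such that
$$n\,\mathbb P\{(X_t/u_n)_{t\in T}\in A\}\to\mu_T(A)$$
for all Borel sets $A$ that are bounded away from zero and satisfy $\mu_T(\partial A)=0$.

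A *risk functional* is a continuous, positively 1-homogeneous map $r:C_+(S)\to[0,\infty)$.

**Definition 2.1.** A risk functional is *monotone* if $r(1)=1$ and $r(f)\le r(g)$ whenever $f\le g$. It is *log-convex* if $r(f^\lambda g^{1-\lambda})\le r(f)^\lambda r(g)^{1-\lambda}$ for all strictly positive $f,g$ and all $\lambda\in(0,1)$.

Spatial minima, maxima, quantiles and means are monotone. Every monotone convex functional is log-convex: scale $f$ and $g$ so that $r(f)=r(g)=1$, and use $f^\lambda g^{1-\lambda}\le\lambda f+(1-\lambda)g$. This covers the maximum, the $L^p$ means with $p\ge1$, and the mean of the $k$ largest values on a grid.

If $\mu_{\{0\}}(r>1)>0$, the limits
$$\chi^r_\ell=\lim_{u\to\infty}\mathbb P\{r(X_0)>u,\dots,r(X_{\ell-1})>u\mid r(X_0)>u\},\qquad \ell\ge1,$$
exist. As in Oesting and Huser (2022), a *cluster* is a maximal run of exceedances. When $\chi_2^r<1$, stationarity shows that the limiting cluster size $C^r$ satisfies
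$$\mathbb P(C^r\ge\ell)=\frac{\chi^r_\ell-\chi^r_{\ell+1}}{1-\chi^r_2}.\tag{1}$$
The *mean duration* is the limiting number of exceedances per cluster,
$$m^r=\frac1{1-\chi_2^r}\in[1,\infty].$$
It equals $\mathbb EC^r$ whenever $\chi^r_\ell\to0$ as $\ell\to\infty$. For the single-site functional $f\mapsto f(s)$, we write $\chi^s_\ell$, $C^s$ and $m^s$.

### 2.2 Brown–Resnick tails

Let $W$ be a centered Gaussian process on $S\times\mathbb Z$ with continuous sample paths. Assume that its variogram
$$\gamma_t(s,s')=\operatorname{Var}\{W(s',t_0+t)-W(s,t_0)\}$$
does not depend on $t_0$. Put $V_t(s)=\exp\{W(s,t)-\tfrac12\operatorname{Var}W(s,t)\}$.

**Definition 2.2.** The series $X$ has *Brown–Resnick tails* with variogram $\gamma$ if, for all finite $T$,
$$\mu_T(A)=\int_0^\infty\mathbb P\{(zV_t)_{t\in T}\in A\}\,z^{-2}\,dz.$$

These measures depend on $W$ only through $\gamma$ (Kabluchko et al., 2009; Kabluchko, 2011). The definition covers the max-stable space-time Brown–Resnick processes (see, e.g., Davis et al., 2013) and does not require spatial stationarity.

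Write $\bar\gamma(t)=\max_s\gamma_t(s,s)$. We call $\gamma$ *site-homogeneous* if $\gamma_t(s,s)=\bar\gamma(t)$ for all $s$ and $t$. We call it *reversible* if $\gamma_{-t}=\gamma_t$ for all $t$. Reversibility is known in geostatistics as full symmetry (Gneiting, 2002).

For continuous, nonnegative, 1-homogeneous $h$, we have $\mu_T(h>1)=\mathbb Eh((V_t)_{t\in T})$. For monotone $r$, set
$$R_t=r(V_t)/\mathbb E\,r(V_0).$$
Then $\mathbb ER_t=1$ and $\chi^r_\ell=\mathbb E\min(R_0,\dots,R_{\ell-1})$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The bivariate Hüsler–Reiss formula reads
$$\mathbb E\min\{V_0(s),V_t(s')\}=2\bar\Phi\big(\sqrt{\gamma_t(s,s')}/2\big).\tag{2}$$
Hence $m^s=D(\gamma_1(s,s))$, where
$$D(x)=\{2\Phi(\sqrt x/2)-1\}^{-1},\qquad D(0)=\infty.$$

## 3 Clusters of extremes with respect to a monotone risk functional

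### 3.1 Comparison with a univariate series

Fix a finite set $T\subset\mathbb Z$ and a centered Gaussian vector $(\zeta_t)_{t\in T}$. Put $\delta_{t,t'}=\operatorname{Var}(\zeta_t-\zeta_{t'})$ and $Z_t=\exp(\zeta_t-\tfrac12\operatorname{Var}\zeta_t)$. We compare $R$ with $Z$ under the following subadditivity condition.

**Condition (S).** For all $s,s'\in S$ and $t,t'\in T$,
$$\gamma_{t'-t}(s,s')\le\gamma_0(s,s')+\delta_{t,t'}.$$

**Theorem 3.1.** *Let $X$ have Brown–Resnick tails.*

*(a) Under Condition (S), every monotone $r$ and all weights $a_t>0$ satisfy*
$$\mathbb E\min_{t\in T}a_tR_t\ge\mathbb E\min_{t\in T}a_tZ_t,\qquad \mathbb E\max_{t\in T}a_tR_t\le\mathbb E\max_{t\in T}a_tZ_t.\tag{3}$$
*If the inequality in (S) is reversed throughout, so are those in (3).*

*(b) Suppose that (S) fails at $(s,s',t,t')$, and let $r(f)=\min\{f(s),f(s')\}$. If $(\gamma,\delta)$ is replaced by $(c\gamma,c\delta)$ with $c$ sufficiently large, then $\mathbb E\min(R_t,R_{t'})<\mathbb E\min(Z_t,Z_{t'})$.*

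For a site-homogeneous variogram, take $\zeta_t=W(s,t)$. The right-hand sides of (3) are then the single-site values. Thus (3) holds for all $T$, all monotone $r$ and all positive multiples of $\gamma$ if and only if
$$\gamma_t(s,s')\le\gamma_0(s,s')+\bar\gamma(t)\quad\text{for all }s,s',t.\tag{4}$$
In the same sense, the inequality $m^r\ge m^s$ is equivalent to the case $t=1$ of (4).

For an arbitrary variogram, let $\delta_+$ and $\delta_-$ be the maximum and minimum of $\gamma_1-\gamma_0$ on $S\times S$. Part (a) with $T=\{0,1\}$ confines all monotone functionals to one interval:
$$D(\delta_+)\le m^r\le D(\max\{\delta_-,0\}).$$

### 3.2 The time-reversible case

Condition (4) restricts the interaction of space and time. It holds automatically for site-homogeneous reversible variograms, and a version of it holds for all reversible ones.

**Proposition 3.2.** *Let $X$ have Brown–Resnick tails with a reversible variogram, and let $r$ be monotone. Then*
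$$m^r\ge\min_{s\in S}m^s.$$
*If the variogram is also site-homogeneous, then (4) holds and, for every $s$:*

1. *$\chi^r_\ell\ge\chi^s_\ell$ for all $\ell$;*
2. *the candidate extremal index $\theta^r=\lim_n n^{-1}\mathbb E\max(R_1,\dots,R_n)$ satisfies $\theta^r\le\theta^s$;*
3. *if $\chi_\ell^r\to0$, then $\mathbb E\psi(C^r)\ge\mathbb E\psi(C^s)$ for every increasing convex $\psi$.*

Taking $r$ to be a spatial quantile, the proposition covers events defined by the exceedance of a threshold on a prescribed fraction of the domain.

**Remark 3.3.** If (4) is an equality throughout, we may take $V_t=V\cdot Z_t$ with a spatial process $V$ independent of $Z$. The cluster sizes and the ordinal patterns of $r(X_t)$ then do not depend on $r$. The variogram in the simulation study of Oesting and Huser (2022) has this additive form, so it is an equality case of Proposition 3.2.

### 3.3 Extension to other margins

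The restriction to index 1 is only a normalization. Applying $r$ to $X_t^{1/\alpha}$ amounts to applying $f\mapsto r(f^{1/\alpha})^\alpha$ to $X_t$, and this operation preserves both monotonicity and log-convexity. Moreover, maxima, minima and quantiles commute with a common continuous, strictly increasing marginal transformation. For these functionals, the conclusions on durations in Sections 3–5 therefore also cover light or bounded tails that can be transformed in this way to Brown–Resnick tails.

## 4 Clusters of extremes without time reversibility

Advection can violate (4), and the effect on durations can be large. The next example uses the Gaussian storm profile of Smith (1990), moving at speed $v$ past three stations.

**Proposition 4.1.** *Let $S=\{-L,0,L\}$, and let $X$ have Brown–Resnick tails with $\gamma_t(s,s')=(s'-s-vt)^2$, where $0<v\le L/2$. Then $m^s=D(v^2)$ at every site, whereas the spatial median $r$ satisfies*
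$$\chi_2^r\le4e^{-Lv/4}.$$
*In particular, for every $\varepsilon>0$ there are $v$ and $L$ such that $m^s>1/\varepsilon$ at every site and $m^r<1+\varepsilon$.*

This collapse cannot happen for the maximum, in any Brown–Resnick model.

**Theorem 4.2.** *Let $X$ have Brown–Resnick tails with an arbitrary variogram, and let $r$ be monotone and log-convex. For every finite $T$ and every probability vector $(\lambda_t)_{t\in T}$,*
$$\mathbb E\prod_{t\in T}R_t^{\lambda_t}\ \ge\ \exp\Big\{-\frac14\sum_{t,t'\in T}\lambda_t\lambda_{t'}\,\bar\gamma(t'-t)\Big\}.\tag{5}$$
*Consequently,*
$$m^r\ \ge\ \big(1-e^{-\bar\gamma(1)/4}\big)^{-1/2}\ \ge\ \sqrt{2/\pi}\;\min_{s\in S}m^s.\tag{6}$$

The left-hand side of (5) is the limit of $\mathbb P\{\prod_tr(X_t)^{\lambda_t}>u\}/\mathbb P\{r(X_0)>u\}$. It measures how often a high intensity is sustained, in geometric mean, over a time window. For a site-homogeneous variogram, the right-hand side is exactly the single-site value. Hence (5) is sharp, and by this measure log-convex aggregation never reduces persistence.

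The factor $\sqrt{2/\pi}\approx0.798$ in (6) arises in passing from the geometric mean of $R_0$ and $R_1$ to their minimum. The best universal factor lies between $\sqrt{2/\pi}$ and $1$, and we have not determined it.

## 5 Within-cluster behavior under fine sampling

Let $\Pi$ map a vector without ties to its vector of ranks. For a permutation $\kappa$ of $\{1,\dots,\ell\}$, let $p^r(\kappa)$ be the limiting probability that a cluster has size at least $\ell$ and that its first $\ell$ values of $r(X_t)$ have ranks $\kappa$. If ties among $R_0,\dots,R_{\ell-1}$ have probability zero, Definition 2.2 gives
$$p^r(\kappa)=m^r\,\mathbb E\Big[\Big(\min_{0\le t<\ell}R_t-R_{-1}\Big)_+\mathbf 1\{\Pi(R_0,\dots,R_{\ell-1})=\kappa\}\Big].\tag{7}$$

Now let $W$ be defined for all real times and sampled with mesh $\Delta$. The tails then have variogram $\gamma_{\Delta t}$, $t\in\mathbb Z$. We let $\Delta\to0$ after taking the high-threshold limit.

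**Proposition 5.1.** *Let $S$ be finite, and let $\gamma$ be site-homogeneous with $\gamma_0(s,s')>0$ for $s\ne s'$.*

*(a) Suppose that $\gamma$ is reversible and that $\bar\gamma(t)\sim b|t|^\beta$ as $t\to0$, where $b>0$ and $0<\beta<2$. Let $B$ be fractional Brownian motion with variogram $|t|^\beta$. For every order statistic $r$, we have $m^r/m^s\to1$ and*
$$p^r(\kappa)\to\sqrt{2\pi}\;\mathbb E\Big[\Big(\min_{0\le t<\ell}B_t-B_{-1}\Big)_+\mathbf 1\{\Pi(B_0,\dots,B_{\ell-1})=\kappa\}\Big].$$
*In particular, with $q=2^{\beta/2-1}$,*
$$\mathbb P(C^r\ge2)\to q\qquad\text{and}\qquad\frac{p^r((1,2))}{\mathbb P(C^r\ge2)}\to q.\tag{8}$$

*(b) Suppose instead that $S=\{s,s'\}$ and that $W$ is mean-square differentiable in time, with derivative of variance $b>0$. Put $g=\gamma_0(s,s')$ and $\rho=\partial_t\gamma_t(s,s')|_{t=0}/(2\sqrt{bg})$. For the spatial minimum $r$,*
$$\frac{m^r}{m^s}\to\frac{\mathbb E|N_2|}{\mathbb E(|N_2|\mid N_1>\sqrt g/2)},$$
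*where $(N_1,N_2)$ is standard bivariate normal with correlation $\rho$. This limit is less than one if and only if $\rho\ne0$.*

Part (a) shows that the bound on $m^r$ in Proposition 3.2 is asymptotically attained by all order statistics in these models. Part (b) shows that in smooth models any first-order asymmetry, however weak, shortens the events of some monotone functional.

**Remark 5.2.** Since $q>1/2$, clusters of size at least two tend to begin with an increase even though the model in (a) is reversible. For the Red Sea data, Oesting and Huser (2022) report frequencies of about 60–65% and 60–70% for the two quantities in (8). These are compatible with a common value, although we do not claim that daily data lie in the fine-sampling regime.

## 6 General regularly varying time series

Reversibility alone does not explain Proposition 3.2. Call a regularly varying series with index 1 *admissible* for $r$ if $\mu_{\{0\}}(r>1)>0$ and $\mu_{\{0\}}\{f:f(s)>1\}$ is the same positive number at all sites.

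**Proposition 6.1.** *A monotone risk functional satisfies $m^r\ge\inf_sm^s$ for all admissible series if and only if $r(f)=\int f\,d\nu$ for a probability measure $\nu$ on $S$. For any other monotone $r$, there is a counterexample that is max-stable, is time-reversible and has the same law at every site. For the maximum over $n$ sites, such examples bring $m^r/m^s$ arbitrarily close to $2/(n+1)$.*

In particular, no bound like (6) holds uniformly in the number of sites without an assumption on the model.

## 7 Conclusion

For Brown–Resnick tails, monotone spatial aggregation can reduce the mean duration below that of every site only if the model is irreversible. The reduction is bounded by a universal factor for log-convex functionals and is unbounded for the median.

These results suggest model checks that need no variogram fit. After standardizing the margins, a limiting mean duration of the median below that of every site excludes all reversible Brown–Resnick models. A limiting mean duration of the maximum below $\sqrt{2/\pi}$ times that of every site excludes all Brown–Resnick models. Both quantities can be estimated with the ratio estimators of Oesting and Huser (2022).

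It remains open whether the factor in (6) can be replaced by one. More generally, we do not know whether $\chi^r_\ell\ge\chi^s_\ell$ holds for monotone log-convex functionals in all site-homogeneous Brown–Resnick models.

## References

Coles, S. G. and Tawn, J. A. (1996). Modelling extremes of the areal rainfall process. *J. R. Stat. Soc. B* 58, 329–347.

Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. arXiv:2209.02039.

Davis, R. A., Klüppelberg, C. and Steinkohl, C. (2013). Max-stable processes for modelling extremes observed in space and time. *J. Korean Statist. Soc.* 42, 399–414.

Dombry, C., Hashorva, E. and Soulier, P. (2018). Tail measure and spectral tail process of regularly varying time series. *Ann. Appl. Probab.* 28, 3884–3921.

Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. *Stat. Interface* 8, 9–17.

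Engelke, S., de Fondeville, R. and Oesting, M. (2019). Extremal behaviour of aggregated data with an application to downscaling. *Biometrika* 106, 127–144.

Ferreira, A., de Haan, L. and Zhou, C. (2012). Exceedance probability of the integral of a stochastic process. *J. Multivariate Anal.* 105, 241–257.

Forster, C. and Oesting, M. (2026). Asymptotic behavior of spatio-temporal point processes of exceedances. arXiv:2604.11691.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. *J. Amer. Statist. Assoc.* 97, 590–600.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Hu, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* 10, 835–848.

Kabluchko, Z. (2011). Extremes of independent Gaussian processes. *Extremes* 14, 285–310.

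Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Kahane, J.-P. (1986). Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.* 55, 109–110.

Oesting, M. and Huser, R. (2022). Patterns in spatio-temporal extremes. arXiv:2212.11001.

Oesting, M. and Schnurr, A. (2020). Ordinal patterns in clusters of subsequent extremes of regularly varying time series. *Extremes* 23, 521–545.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

## Supplementary Material

### Two auxiliary results

The first lemma reduces the problem to smooth functions of finitely many sites.

**Lemma A.1.** *Let $r$ be monotone. There are finite sets $S_n\subset S$ and smooth functions $G_n:\mathbb R^{S_n}\to\mathbb R$, with bounded derivatives of every positive order, such that:*

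1. *$\nabla G_n$ is everywhere a probability vector;*
2. *$G_n(w|_{S_n})\to\log r(e^w)$ and $G_n(w|_{S_n})\le1+\max w$ for all $w\in C(S)$;*
3. *$G_n$ is convex if $r$ is log-convex.*

*Proof.* The map $F(w)=\log r(e^w)$ is nondecreasing, with $F(0)=0$ and $F(w+c)=F(w)+c$ for constants $c$. Hence it is 1-Lipschitz in the supremum norm, and $F(w)\le\max w$.

Choose a finite continuous partition of unity $(\psi_s)_{s\in S_n}$, with $\psi_s$ supported within distance $1/n$ of $s$. Let $G_n$ be the convolution of $x\mapsto F(\sum_sx_s\psi_s)$ with a smooth probability density supported in $[-1/n,1/n]^{S_n}$. Convolution preserves monotonicity, additivity with respect to constants, and convexity. This gives properties 1 and 3. The derivatives are bounded because $F$ is Lipschitz.

Finally, $G_n(w|_{S_n})\le\max w+1/n$, and $|G_n(w|_{S_n})-F(w)|$ is at most $1/n$ plus the modulus of continuity of $w$ at $1/n$. ∎

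By Fernique's theorem, $\mathbb E\|V_t\|_\infty<\infty$. The limits $n\to\infty$ below are therefore justified by dominated convergence.

The second lemma is the Gaussian interpolation formula, written in terms of variograms. Let $W^0,W^1$ be independent centered Gaussian vectors with covariance matrices $\Sigma^0,\Sigma^1$ and variogram matrices $\Gamma^0,\Gamma^1$. For $\tau\in[0,1]$, put
$$U^\tau=\sqrt{1-\tau}\,W^0+\sqrt\tau\,W^1-\tfrac12\operatorname{diag}\{(1-\tau)\Sigma^0+\tau\Sigma^1\},$$
$$M=\tfrac12(\Gamma^0-\Gamma^1),\qquad\mathcal L=\tfrac12\sum_{i,j}M_{ij}\partial_i\partial_j.$$

**Lemma A.2.** *Let $h$ be smooth, with $h$ and all its derivatives of at most exponential growth, and suppose that $h(w+c\mathbf1)=e^ch(w)$ for all $c\in\mathbb R$. Then $\phi(\tau)=\mathbb Eh(U^\tau)$ satisfies*
$$\phi'(\tau)=\mathbb E\,\mathcal Lh(U^\tau),\qquad\phi''(\tau)=\mathbb E\,\mathcal L^2h(U^\tau),\qquad\tau\in[0,1].$$

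*Proof.* Let $K=\Sigma^1-\Sigma^0$. For $0<\tau<1$, Gaussian integration by parts gives
$$\phi'(\tau)=\tfrac12\sum_{i,j}K_{ij}\,\mathbb E\,\partial_i\partial_jh(U^\tau)-\tfrac12\sum_iK_{ii}\,\mathbb E\,\partial_ih(U^\tau).$$
The assumption on $h$ implies $\partial_ih=\sum_j\partial_i\partial_jh$. Since $K_{ij}-\frac12K_{ii}-\frac12K_{jj}=M_{ij}$, the first formula follows. It extends to the endpoints by continuity. The function $\mathcal Lh$ satisfies the same assumptions as $h$, which gives the second formula. ∎

In both applications the index set is $S_n\times T$. We write $w=(w_t)_{t\in T}$ with $w_t\in\mathbb R^{S_n}$, and $W^1$ has the law of $W$ on this set.

### Proof of Theorem 3.1

(a) Let $W^0(s,t)=W'(s)+\zeta_t$, where $W'$ is a copy of $W(\cdot,0)$ independent of $\zeta$. Then
$$2M_{(s,t),(s',t')}=\gamma_0(s,s')+\delta_{t,t'}-\gamma_{t'-t}(s,s').$$
This vanishes for $t=t'$ and is nonnegative under (S). For $p<0$ or $p>1$, define
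$$h(w)=\Big(\sum_ta_t^pe^{pG_n(w_t)}\Big)^{1/p},\qquad\omega_t=\frac{a_t^pe^{pG_n(w_t)}}{h(w)^p}.$$
The function $h$ satisfies the assumptions of Lemma A.2. For $t\ne t'$,
$$\partial_{(s,t)}\partial_{(s',t')}h=(1-p)\,h\,\omega_t\omega_{t'}\,\partial_sG_n(w_t)\,\partial_{s'}G_n(w_{t'}).$$
Hence $\mathcal Lh\ge0$ for $p<0$ and $\mathcal Lh\le0$ for $p>1$. Accordingly, $\phi(1)\ge\phi(0)$ in the first case and $\phi(1)\le\phi(0)$ in the second.

Let $p\to-\infty$ and then $n\to\infty$. Then $\phi(1)\to\mathbb E\min_ta_tr(V_t)$. By homogeneity and independence, $\phi(0)\to\mathbb Er(V_0)\,\mathbb E\min_ta_tZ_t$. This proves the first inequality in (3), and letting $p\to+\infty$ proves the second. Reversing (S) reverses the sign of $M$, and hence both conclusions.

(b) Put $x=\gamma_{t'-t}(s,s')$, $y=\gamma_0(s,s')$ and $z=\delta_{t,t'}$, so that $x-y>z$. We have $\min\{r(V_t),r(V_{t'})\}\le\min\{V_t(s),V_{t'}(s')\}$. For the scaled variograms, (2) therefore gives
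$$\mathbb E\min(R_t,R_{t'})\le\frac{\bar\Phi(\sqrt{cx}/2)}{\bar\Phi(\sqrt{cy}/2)}=e^{-c(x-y)/8+o(c)},\qquad c\to\infty.$$
This is eventually smaller than $\mathbb E\min(Z_t,Z_{t'})=2\bar\Phi(\sqrt{cz}/2)=e^{-cz/8+o(c)}$. ∎

### Proof of Proposition 3.2

Expanding the variance of a double difference gives
$$\begin{aligned}&\operatorname{Var}\{W(s,t)-W(s,0)-W(s',t)+W(s',0)\}\\&\qquad=\gamma_t(s,s)+\gamma_t(s',s')+2\gamma_0(s,s')-\gamma_t(s,s')-\gamma_t(s',s).\end{aligned}\tag{9}$$
By reversibility, $\gamma_t(s',s)=\gamma_{-t}(s,s')=\gamma_t(s,s')$. Since (9) is nonnegative,
$$\gamma_t(s,s')\le\gamma_0(s,s')+\bar\gamma(t).$$
Theorem 3.1 with $T=\{0,1\}$ and $\delta_{0,1}=\bar\gamma(1)$ yields $m^r\ge D(\bar\gamma(1))=\min_sm^s$.

In the site-homogeneous case, apply (3) with $\zeta_t=W(s,t)$. This gives assertions 1 and 2; the limit defining $\theta^r$ exists by subadditivity.

If $\chi^r_\ell\to0$, then also $\chi_\ell^s\to0$. Moreover $\chi^r_2<1$, since otherwise all the $R_t$ would be equal almost surely. By (1), for integers $k\ge0$,
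$$\mathbb E(C^r-k)_+=m^r\chi^r_{k+1}\ge m^s\chi^s_{k+1}=\mathbb E(C^s-k)_+.$$
On the positive integers, an increasing convex function is a constant plus a nonnegative combination of the functions $(\cdot-k)_+$. Assertion 3 follows. ∎

### Proof of Proposition 4.1

Take $W(s,t)=(s-vt)N$ with $N$ standard normal, so that $V_t(s)=\varphi(N+vt-s)/\varphi(N)$. The value of $m^s$ follows from $\gamma_1(s,s)=v^2$.

Let $d(y)$ be the distance from $y$ to $\{-L/2,L/2\}$. The second smallest distance from $y$ to the points of $S$ is $L/2+d(y)$. With $f(y)=\varphi(L/2+d(y))$, it follows that
$$\chi_2^r=\frac{\int\min\{f(y),f(y+v)\}\,dy}{\int f(y)\,dy}.$$
The denominator is at least $2\bar\Phi(L/2)$. Since $2v\le L$, at least one of $d(y)$ and $d(y+v)$ is at least $v/2$. The numerator is therefore at most
$$2\int_{\{d\ge v/2\}}f(y)\,dy\le8\bar\Phi(L/2+v/2).$$
The bound now follows from $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$. For the last assertion, choose first $v$ small and then $L$ large. ∎

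### Proof of Theorem 4.2

We interpolate from a process that is constant in time. Let $W^0(s,t)=W'(s)$, where $W'$ is a copy of $W(\cdot,0)$. Then
$$2M_{(s,t),(s',t')}=\gamma_0(s,s')-\gamma_{t'-t}(s,s').$$
The entries of $M$ may have either sign, but they vanish for $t=t'$. Set
$$\Lambda(w)=\sum_t\lambda_tG_n(w_t),\qquad h=e^\Lambda,\qquad\eta=\nabla\Lambda,\qquad H=\nabla^2\Lambda,\qquad Q=\tfrac12\eta^\top M\eta.$$
Lemma A.2 applies to $h$.

*Step 1: $\phi$ is log-convex.* The matrix $H$ is positive semidefinite, and its entries vanish for $t\ne t'$. Hence $\operatorname{tr}(MH)=0$ identically, and
$$\mathcal Lh=\tfrac12h\{\operatorname{tr}(MH)+\eta^\top M\eta\}=hQ.$$
Next, $\nabla Q=HM\eta$, and
$$\mathcal LQ=\tfrac12\operatorname{tr}(MHMH)+\tfrac12(M\eta)^\top\nabla\operatorname{tr}(MH)=\tfrac12\operatorname{tr}\{(H^{1/2}MH^{1/2})^2\}\ge0.$$
The product rule now gives
$$\mathcal L^2h=Q\,\mathcal Lh+(\nabla h)^\top M\nabla Q+h\,\mathcal LQ=h\big\{Q^2+(M\eta)^\top H(M\eta)+\mathcal LQ\big\}\ge hQ^2.$$
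By Lemma A.2 and the Cauchy–Schwarz inequality, with all functions evaluated at $U^\tau$,
$$\phi\,\phi''\ge\mathbb E(h)\,\mathbb E(hQ^2)\ge\{\mathbb E(hQ)\}^2=(\phi')^2.$$
Thus $\log\phi$ is convex, and so
$$\phi(1)\ge\phi(0)\exp\{\phi'(0)/\phi(0)\}.\tag{10}$$

*Step 2: the slope at zero.* All time slices of $U^0$ coincide. At $U^0$ we therefore have $\eta_{(s,t)}=\lambda_tp_s$ for a single probability vector $p$. For every deterministic probability vector $p$,
$$\sum_{s,s'}p_sp_{s'}\{\gamma_{t'-t}(s,s')-\gamma_0(s,s')\}=\operatorname{Var}\Big[\sum_sp_s\{W(s,t')-W(s,t)\}\Big]\le\bar\gamma(t'-t),$$
by convexity of the variance. Hence, pointwise,
$$Q(U^0)\ge-\tfrac14\sum_{t,t'}\lambda_t\lambda_{t'}\bar\gamma(t'-t).$$
The same lower bound holds for $\phi'(0)/\phi(0)$, which is a weighted average of $Q(U^0)$. As $n\to\infty$, we have $\phi(0)\to\mathbb Er(V_0)$ and $\phi(1)\to\mathbb E\prod_tr(V_t)^{\lambda_t}$. So (10) proves (5).

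*Step 3: the mean duration.* By (5), $a:=\mathbb E\sqrt{R_0R_1}\ge e^{-\bar\gamma(1)/8}$. Factor $R_0-R_1=(\sqrt{R_0}-\sqrt{R_1})(\sqrt{R_0}+\sqrt{R_1})$ and apply the Cauchy–Schwarz inequality:
$$1-\chi^r_2=\tfrac12\mathbb E|R_0-R_1|\le\tfrac12\sqrt{(2-2a)(2+2a)}\le\sqrt{1-e^{-\bar\gamma(1)/4}}.$$
This is the first inequality in (6). With $x=\sqrt{\bar\gamma(1)}/2$, the second follows from
$$1-e^{-x^2}\le\Big(\int_0^xe^{-y^2/2}\,dy\Big)^2=\frac\pi2\{2\Phi(x)-1\}^2.$$
To verify this, note that both sides vanish at $x=0$. The derivative on the right is $2e^{-x^2/2}\int_0^xe^{-y^2/2}dy\ge2xe^{-x^2}$, and the last expression is the derivative on the left. ∎

### Proof of Proposition 5.1

We begin with a reduction common to both parts. Let $t$ range over a fixed finite set of integers, and put
$$\varepsilon=\sqrt{\bar\gamma(\Delta)},\qquad I_t(s)=\frac1\varepsilon\log\frac{V_{\Delta t}(s)}{V_0(s)},\qquad Y_t=\frac1\varepsilon\Big\{\frac{r(V_{\Delta t})}{r(V_0)}-1\Big\}.$$
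For small $\Delta$, the variogram between any two distinct space-time points under consideration is positive. Ties thus have probability zero, and (7) applies.

Let $\mathbb P_s$ have density $V_0(s)$ with respect to $\mathbb P$. The events $\Omega_s=\{r(V_0)=V_0(s)\}$ form a partition up to null sets. Hence, for nonnegative measurable $\Psi$,
$$\mathbb E\{R_0\Psi(Y)\}=\frac{\sum_s\mathbb E_s\{\mathbf1_{\Omega_s}\Psi(Y)\}}{\sum_s\mathbb P_s(\Omega_s)}.\tag{11}$$

Under $\mathbb P_s$, the variables $\log\{V_{\Delta t}(s')/V_0(s)\}$ are jointly Gaussian, with unchanged covariances and with means $-\gamma_{\Delta t}(s,s')/2$. By the triangle inequality, $|\sqrt{\gamma_{\Delta t}(s,s')}-\sqrt{\gamma_0(s,s')}|\le\sqrt{\bar\gamma(\Delta t)}$. So each $I_t(s')$ has bounded mean and variance as $\Delta\to0$. Monotonicity and homogeneity of $r$ give
$$|Y_t|\le\max_{s'}|I_t(s')|\,e^{\varepsilon|I_t(s')|},$$
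so the $Y_t$ are uniformly integrable under $\mathbb P_s$.

With probability tending to one, the ordering of the sites is the same at all times considered. Hence $Y_t-I_t(s)\to0$ in probability on $\Omega_s$. The event $\Omega_s$ is a continuity set for the vector $J(s')=\log\{V_0(s')/V_0(s)\}$, $s'\in S$, whose law does not depend on $\Delta$. Finally, $\mathbb E_sI_t(s)=-\bar\gamma(\Delta t)/(2\varepsilon)\to0$, and
$$\operatorname{Cov}\{I_t(s),J(s')\}=\frac{\bar\gamma(\Delta t)+\gamma_0(s,s')-\gamma_{\Delta t}(s',s)}{2\varepsilon}.\tag{12}$$

(a) The variance in (9) lies in $[0,4\bar\gamma(t)]$. By reversibility, (12) therefore lies in $[0,\bar\gamma(\Delta t)/\varepsilon]$ and tends to zero. Thus, under $\mathbb P_s$, the pair $(I(s),J)$ converges in law to $(B,J)$, with $B$ independent of $J$. By (11), $\mathbb E\{R_0\Psi(Y)\}\to\mathbb E\Psi(B)$ for
$$\Psi(y)=\Big(\min_{0\le t<\ell}y_t-y_{-1}\Big)_+\mathbf1\{\Pi(y_0,\dots,y_{\ell-1})=\kappa\},$$
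because this function has linear growth and is continuous away from ties.

The expectation in (7) equals $\varepsilon\,\mathbb E\{R_0\Psi(Y)\}$. The case $\ell=1$ gives $m^r\sim\sqrt{2\pi}/\varepsilon\sim m^s$. The general case then gives the limit of $p^r(\kappa)$.

To obtain (8), we use the identity
$$\sqrt{2\pi}\,\mathbb E[(N_1)_+\mathbf1\{N_2>0\}]=\tfrac12\{1+\operatorname{Corr}(N_1,N_2)\}$$
for a standard bivariate normal pair. Put $\xi_0=B_0-B_{-1}$ and $\xi_1=B_1-B_0$. Their correlation is $2q^2-1$. Their sum has standard deviation $2q$ and correlation $q$ with $\xi_1$. Therefore
$$p^r((1,2))\to\sqrt{2\pi}\,\mathbb E[(\xi_0)_+\mathbf1\{\xi_1>0\}]=q^2,$$
$$p^r((2,1))\to\sqrt{2\pi}\,\mathbb E[(\xi_0+\xi_1)_+\mathbf1\{\xi_1<0\}]=q(1-q).$$
These limits sum to $q$, which proves (8).

(b) Here $\varepsilon\sim\sqrt b\,\Delta$ and $\gamma_\Delta(s',s)=\gamma_{-\Delta}(s,s')=g-2\rho\sqrt{bg}\,\Delta+o(\Delta)$. For $t=1$, the covariance (12) thus tends to $\rho\sqrt g$. Under $\mathbb P_s$, the pair $(J(s'),I_1(s))$ converges in law to $(\sqrt gN_1-g/2,\,N_2)$, and $\Omega_s=\{J(s')\ge0\}$. The same holds with the sites exchanged and $\rho$ replaced by $-\rho$, which does not affect the law of $(N_1,|N_2|)$. By (11),
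$$\frac{2}{\varepsilon m^r}=\mathbb E(R_0|Y_1|)\to\mathbb E(|N_2|\mid N_1>\sqrt g/2).$$
Since $2/(\varepsilon m^s)\to\mathbb E|N_2|$, the limit follows.

By symmetry, the conditioning event may be replaced by $\{|N_1|>\sqrt g/2\}$. The function $x\mapsto\mathbb E(|N_2|\mid N_1=x)$ is constant if $\rho=0$ and strictly increasing in $|x|$ otherwise. This proves the last assertion. ∎

### Proof of Proposition 6.1

Let $r(f)=\int f\,d\nu$. The polar decomposition of $\mu_{\{0,1\}}$ provides a bounded random pair $(V_0,V_1)$ with $\mu_{\{0,1\}}(h>1)=\mathbb Eh(V_0,V_1)$ for all continuous, nonnegative, 1-homogeneous $h$. By admissibility, $\mathbb EV_0(s)=c>0$ for all $s$. Hence
$$\chi_2^r=\frac1c\,\mathbb E\min\Big(\int V_0\,d\nu,\int V_1\,d\nu\Big)\ge\int\chi_2^s\,\nu(ds)\ge\inf_s\chi_2^s,$$
and so $m^r\ge\inf_sm^s$.

Conversely, if a monotone $r$ is additive on $C_+(S)$, it extends to a positive linear functional. It then has the stated form by the Riesz representation theorem.

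Suppose therefore that $r(f+g)\ne r(f)+r(g)$ for some $f,g$. By scaling, we may assume $f+g\le1$. The families $(f,g,1-f-g)$ and $(f+g,1-f-g)$ both sum to 1, but their sums of $r$-values differ. Label them $(f_i)$ and $(g_j)$ so that
$$A=\sum_ir(f_i)<A'=\sum_jr(g_j).$$
For an integer $K\ge2$ and independent unit Fréchet variables $\xi_{i,t}$ and $\xi'_{j,t}$, define the moving maximum process
$$X_t=\max\Big\{\max_i\max_{0\le k<K}\xi_{i,t-k}\,f_i,\ \max_j\xi'_{j,t}\,g_j\Big\}.$$
It is stationary, max-stable and reversible, and it has the same law at every site. Its exponent measure corresponds to exactly one of the Fréchet variables being large. With $u_n=n$, an $r$-exceedance at time 0 has mass $KA+A'>0$, and joint exceedances at times 0 and 1 have mass $(K-1)A$. For a single site, the same formulas hold with $A=A'=1$. Hence
$$m^r=1+(K-1)\frac A{A+A'}<1+\frac{K-1}2=m^s.$$

For the maximum over $n$ sites, let $(f_i)$ consist of the constant function 1, and let $(g_j)$ be the $n$ site indicators. Then $A=1$ and $A'=n$, so $m^r/m^s\to2/(n+1)$ as $K\to\infty$. ∎
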